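\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Ph}{\widehat{P}}

\title{The Polynomial-Time Rate for Learning HMMs\\ with Nonparametric Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
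\maketitle

\begin{abstract}
We determine how accurately a hidden Markov model (HMM) with nonparametric emissions can be learned in polynomial time. The model has any fixed number of states, a transition matrix bounded away from singularity, and $\beta$-H\"older emission densities on $[0,1]$ bounded away from zero. We assume nothing about mixing, the frequencies of the states, or the separation of the emissions. With unlimited computation, the predictive density can be estimated from $n$ observations with Kullback--Leibler risk $n^{-2\beta/(2\beta+1)}$. We give a polynomial-time multiscale spectral algorithm with risk $n^{-\min\{2\beta/(2\beta+1),\,1/2\}+\gamma}$ for any $\gamma>0$, and prove that this exponent is optimal under the bipartite planted clique conjecture. The minimax exponent is therefore efficiently attainable exactly when $\beta\le 1/2$. We also show that for singular transition matrices, low-degree methods meet a strictly higher barrier for every $\beta>1/4$.
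\end{abstract}

\section{Introduction}

In a hidden Markov model, a Markov chain on $m$ states drives a sequence of observations, each drawn from the emission distribution of the current state. Spectral methods learn such models without maximising a non-convex likelihood~\cite{hkz}. Kandasamy, Al-Shedivat and Xing~\cite{kax} extended them to emissions that are only assumed to be smooth, by treating the joint density of two observations as a continuous matrix and taking its SVD. Their rate tends to the parametric one as the smoothness grows. Their sample size, however, grows polynomially with the condition number of the emissions and with the inverse of the $m$th singular value of the pair density. The guarantee is lost when a state is rare or two states look alike.

For predicting the sequence, these quantities are statistically irrelevant. An exponential-time Bayes mixture predicts as well as one can estimate a single density from independent data, however the model is conditioned~\cite{yb,hjw}. So the question left by the spectral approach is computational: what is the best rate that an \emph{efficient} algorithm can guarantee without them? We answer it for the logarithmic loss. Our contributions are as follows.

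\begin{enumerate}[leftmargin=1.5em]
\item For every fixed $m$, we give a polynomial-time algorithm whose regret over $n$ steps is $n^{\max\{1/(2\beta+1),\,1/2\}+\gamma}$ (Theorem~\ref{thm:upper}). It runs on one trajectory. The chain may be periodic, reducible, non-stationary or arbitrarily slow, and the emissions may be linearly dependent. For $\beta\le1/2$ the exponent is the minimax one.
\item We show that regret $n^{1/2-\gamma}$ is impossible in polynomial time for every $\beta$, unless the bipartite planted clique conjecture fails (Theorem~\ref{thm:lower}). The algorithm thus has the optimal exponent for all $m\ge2$ and all $\beta>0$, and this one-dimensional smoothing problem has a computational threshold at $\beta=1/2$.
\item The one spectral condition we keep is on the transition matrix, and we give unconditional low-degree evidence that it is needed. Without it, the barrier rises to $n^{(4\beta+1)/(8\beta+1)}$ as $m$ grows (Theorem~\ref{thm:singular}).
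\end{enumerate}

\noindent\textbf{Related Work:}
De Castro, Gassiat and Lacour~\cite{dgl} and Leh\'ericy~\cite{leh1} estimate the emission densities at the one-dimensional minimax rate, up to logarithms, for an ergodic full-rank chain with linearly independent emissions. Their constants depend on the conditioning. Abraham, Gassiat and Naulet~\cite{agn} determine that dependence for two states with a spectral gap. Leh\'ericy~\cite{leh2} obtains near-minimax prediction rates for penalised maximum likelihood under mixing and forgetting assumptions, without a bound on the running time.

The closest work is that of Han, Jiang and Wu~\cite{hjw}, who characterise the prediction risk of HMMs without mixing or identifiability assumptions. Their optimal algorithm takes time $n^{O(m^2+mK)}$ on an alphabet of size $K$, which is exponential in a power of $n$ for a binned H\"older model. Their general polynomial-time algorithm, like that of Sharan et al.~\cite{sharan}, has a risk bound that decays only logarithmically in $n$. The hardness results of \cite{mr,sharan,hjw} embed noisy parities or constraint satisfaction problems in discrete models. They do not address rates under smoothness.

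Our reduction follows the use of planted cliques in high-dimensional statistics~\cite{br,mw,bb}, and its sampling step is a rejection kernel in the sense of~\cite{bbh}. The view of a planted biclique as a rare mixture component is from~\cite{fgrvx}. Assos, Brahmbhatt and Hazan~\cite{abh} recently used hypergraph planted cliques to prove hardness of tracking two experts in adversarial online optimisation. Three other known ideas enter our upper bound: the instrumental-variable view of spectral learning~\cite{hefny}, revealing a few random hidden variables in the analysis~\cite{montanari}, and updating only when a determinant has grown~\cite{aps}.

\section{A Short Review of Continuous Linear Algebra}

We use the language of~\cite{tt,kax}. A \emph{qmatrix} $F=[F_1,\dots,F_m]$ has columns in $L^2[0,1]$. A \emph{cmatrix} is a function on $[0,1]^2$, regarded as an integral operator. Products and transposes are defined as for matrices, with integrals in place of sums. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$th singular value. Every function that our algorithm handles is piecewise constant on a known grid. Its cmatrices are therefore finite matrices in an orthonormal basis, and the usual matrix inequalities apply to them.

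\section{Nonparametric HMMs and Sequential Prediction}

\textbf{Notation:}
The hidden states $H_1,H_2,\ldots\in[m]$ form a Markov chain with initial law $\pi$ and transition matrix $T(i,j)=\PP(H_{t+1}=i\mid H_t=j)$. Given the chain, the observations $X_t\in[0,1]$ are independent with densities $O_{H_t}$. We write $O=[O_1,\dots,O_m]$, and $p$ for the joint density of $X_{1:n}$.

\smallskip\noindent\textbf{Regret:}
A predictor outputs a density $q(\cdot\mid X_{1:t-1})$ at each step $t\le n$. It runs in polynomial time if this density can be evaluated in time polynomial in $n$. Writing $q$ also for the product of these densities, its regret is
\[
\Reg_n(q)=\KL(p\,\|\,q)=\sum_{t=1}^n\EE\,\KL\big(p(\cdot\mid X_{1:t-1})\,\|\,q(\cdot\mid X_{1:t-1})\big).
\]
For a randomised predictor we also average over its seed.

\smallskip\noindent\textbf{The statistical benchmark:}
For $\beta$-H\"older emissions bounded away from zero, the minimax regret has order $n^{1/(2\beta+1)}$; see~\cite{yb} and \cite[Corollary 1]{hjw}. Indeed, a mixture over a fine grid of transition matrices and an $\epsilon$-net of emissions has regret $O(\epsilon^{-1/\beta}+n\epsilon^2+\log n)$. Independent observations already give the lower bound.

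\section{Multiscale Spectral Learning}\label{sec:alg}

The algorithm builds the emissions one resolution level at a time. A model at one level is used to weight pairs of observations, and the SVD of the weighted pair density gives an $m$-dimensional space in which to look for the next level. Only a bounded number of scalars remain unknown, and a Bayes mixture takes care of them.

A H\"older condition of order above $1/2$ implies one of order $1/2$. \emph{In the algorithm and its analysis we therefore take $\beta\le1/2$.} The constant $L>1$ bounds the H\"older norms, and $\sigma$ is a lower bound on $\sigma_m(T)$; see Section~\ref{sec:analysis}. Constants $c,C>0$ may depend on the fixed parameters but not on $n$, which is assumed large.

\subsection{Levels and Blocks}

Fix an integer $J\ge3$ and let $\kappa=\lceil n^{1/((2\beta+1)J)}\rceil$. Put $K_0=1$ and, for $1\le i\le J$,
\[
K_i=\kappa^i,\qquad \rho_i=LK_{i-1}^{-\beta},\qquad \ell_i=\lfloor\kappa^{2\beta}\rfloor^{\max(i-2,0)}.
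\]
Since $n\le K_J^{2\beta+1}$ and $\beta\le1/2$, we have
\begin{equation}\label{eq:scales}
\ell_i\le K_i,\qquad \ell_i\rho_i^2\le L^2\kappa^{-2\beta}\ \ (i\ge2),\qquad \sqrt{nK_i/\ell_i}\le C\kappa K_J,\qquad n/\ell_J\le C\kappa^2K_J .
\end{equation}
At level $i$ we cut $[0,1]$ into $K_i$ equal \emph{cells} and time into consecutive \emph{blocks} of length $\ell_i$. Level-$J$ blocks are called \emph{rounds}. We treat $\ell_J$ as a divisor of $n$. Otherwise we run to the end of the last round, which at most doubles the horizon and cannot decrease the regret.

Let $O^i$ be obtained by averaging $O$ over level-$i$ cells, and let $R^i=O^i-O^{i-1}$. The columns of $R^i$ lie in the space $\Wc_i$ of functions that are constant on level-$i$ cells and have mean zero on each level-$(i-1)$ cell. Let $\Cc_i$ be the convex set of qmatrices $F$ with $m$ columns in $\Wc_i$ and entries at most $\rho_i$ in absolute value. For $i=1$ we also require $1/L\le1+F\le L$. Then $\Cc_i$ contains $0$ and $R^i$.

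The algorithm keeps estimates $\Rh^i\in\Cc_i$ and sets $\Oh^i=1+\Rh^1+\dots+\Rh^i$. For large $n$, the columns of any such sum are densities with values in $[1/(2L),2L]$.

\subsection{A Weighted Pair Density}\label{sec:pair}

Fix a level $i$, write $\ell=\ell_i$, and number time from the start of a block. Let $Y_s$ be the level-$(i-1)$ cell containing $X_s$.

\smallskip\noindent\textbf{Weights:}
For a tuple of \emph{probes} $\xi\in[\ell]^k$, let $B_\xi=(H_1,H_{\ell+1},H_{\xi_1},\dots,H_{\xi_k})$. Define the constants
\[
r=\lceil J/\beta\rceil,\qquad k_i=(J-i)(r+1),
\]
and take $k=k_i+r$. Let $\hat\eta(y,\xi,b)$ be the $m\times\ell$ matrix whose $s$th column is the law of $H_s$ given $Y_{1:\ell}=y$ and $B_\xi=b$, in the HMM with parameters $(T,\Oh^{i-1})$. It is set to zero if $b$ is impossible. Let $\Pi(y,\xi,b)$ be the orthogonal projector onto its row space, and define
\begin{equation}\label{eq:w}
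w(y)=\ell^{-k}\sum_{\xi\in[\ell]^k}\ \sum_{b\in[m]^{k+2}}\Pi(y,\xi,b)\ \in\RR^{\ell\times\ell}.
\end{equation}
This matrix is positive semidefinite and has trace at most $m^{k+3}$. With $\bH=[e_{H_1},\dots,e_{H_\ell}]\in\RR^{m\times\ell}$, put
\begin{equation}\label{eq:gamma}
\Gamma_i(j)=\EE\big[\bH\,w(Y_{1:\ell})\,\bH^\top\mid H_1=j\big].
\end{equation}
Then $\Gamma_i(j)\succeq0$ and $\tr\Gamma_i(j)\le C\ell$.

\smallskip\noindent\textbf{Repeated emissions:}
We want to estimate the cmatrix $R^i\,\Gamma_i(j)\,R^{i\top}$. It involves several independent emissions from one hidden state at one time, which we never observe. We simulate them algebraically. Let $\nu=m!$ and $\mathcal G=\{\nu,2\nu,\dots,m\nu\}$. The Cayley--Hamilton theorem for the invertible matrix $T^\nu$ gives
\begin{equation}\label{eq:ch}
I_m=\sum_{g\in\mathcal G}a_gT^g,\qquad |a_g|\le C.
\end{equation}
So an emission at lag zero is a signed combination of emissions at positive lags.

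The \emph{window} of a block consists of the block and the next $2m\nu$ observations. Fix $g,g'\in\mathcal G$. For $1\le s\le t\le\ell$, skip two stretches of the window to form the length-$\ell$ sequence
\[
Y^{s,t}=\big(Y_{1:s},\ Y_{s+g+1:t+g},\ Y_{t+g+g'+1:\ell+g+g'}\big).
\]
Let $W$ be the square matrix, indexed by the window, with
\[
W(s+g,\ t+g+g')=w_{st}(Y^{s,t})\quad\text{for } s\le t,
\]
halved when $s=t$, and with zeros elsewhere. Observe that $W(a,a')$ depends on neither $Y_a$ nor $Y_{a'}$.

Let $z(x)\in\Wc_i$ be the function with $\langle z(x),v\rangle=v(x)$ for all $v\in\Wc_i$, and let $Z=[z(X_1),\dots,z(X_{\ell+2m\nu})]$. Set $Q^{g,g'}=ZWZ^\top$ if
\begin{equation}\label{eq:trunc}
\|W\|_F\le\theta_i:=\sqrt{n/(\ell_iK_i)}\quad\text{and no level-$i$ cell holds more than $\log^2n$ points of the window},
\end{equation}
and $Q^{g,g'}=0$ otherwise. The statistic of the block is the symmetric cmatrix
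\begin{equation}\label{eq:Q}
Q=\sum_{g,g'\in\mathcal G}a_ga_{g'}\big(Q^{g,g'}+(Q^{g,g'})^\top\big).
\end{equation}

\subsection{The Spectral Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1.} An \emph{expert} is specified by:
\begin{itemize}[nosep,leftmargin=1.5em]
\item a transition matrix $T$ with entries in $n^{-4}\mathbb Z$ and $\sigma_m(T)\ge\sigma/2$;
\item at most $3mJ^2$ update times, each at the end of a round;
\item for each update and each level, two $m\times m$ integer matrices $\Lambda,A$ with entries in $[-n,n]$.
\end{itemize}
\smallskip
The expert starts with $\Rh^i=0$ and $\Ph_i=0$ for all $i$, and proceeds as follows.
\begin{enumerate}[nosep,leftmargin=1.5em]
\item In each round, predict with the HMM $(T,\Oh^J)$, restarted from the uniform law on $[m]$.
\item When the window of a level-$i$ block is complete, add its statistic~\eqref{eq:Q} to $\Ph_i$. Compute the weights from the estimates that were in force when the block began.
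\item At an update time, for each $i$ let $U$ hold the first $m$ left singular functions of $\Ph_i$, and set
\[
\Rh^i\in\operatorname*{arg\,min}_{F\in\Cc_i}\ \|F\Lambda-UA\|_F .
\]
\end{enumerate}
\textbf{Output} the uniform Bayes mixture of all experts.
\end{minipage}}
\end{center}

\noindent\textbf{Computation time:}
There are $n^{O(m^3J^3)}$ experts. Each performs polynomially many forward--backward passes, projections, SVDs and convex quadratic programs, all of polynomial size. The last two need only be solved to inverse-polynomial accuracy. The total time is polynomial for fixed $m,\beta,J$. The degree is large, and we make no claim of practical speed.

\section{Analysis}\label{sec:analysis}

Fix $m$, $\beta>0$, $L>1$ and $\sigma\in(0,1)$.

\begin{assumption}\label{as:T}
$\sigma_m(T)\ge\sigma$.
\end{assumption}

This is a quantitative form of the rank condition on $T$ in~\cite{hkz,kax}. It is unrelated to mixing: the identity and all permutation matrices satisfy it. We drop their conditions on $\pi$ and on the rank of $O$.

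\begin{assumption}\label{as:O}
Each $O_j$ takes values in $[1/L,L]$. With $\lfloor\beta\rfloor$ the largest integer strictly below $\beta$, its derivatives up to order $\lfloor\beta\rfloor$ are bounded by $L$, and the last of them is $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $L$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $\gamma>0$ and $J>\max\{2,2/\gamma\}$. Algorithm 1 runs in time polynomial in $n$. For every HMM satisfying Assumptions~\ref{as:T} and~\ref{as:O}, with any initial law, its regret is at most
\[
C\,n^{\max\left\{\frac1{2\beta+1},\ \frac12\right\}+\gamma},
\]
where $C$ depends only on $m,\beta,L,\sigma,\gamma$ and $J$.
\end{theorem}

The lower bound uses the following special case of the bipartite planted clique conjecture of Brennan and Bresler~\cite[Conjecture 2.3]{bb}. On each side, the planted set is polynomially smaller than the square root of that side.

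\begin{conjecture}\label{conj}
Fix an integer $s\ge3$. Consider a $K^{2s}\times K$ matrix of independent uniform signs, and the same matrix with a uniformly random $K^{s-1}\times\lceil K^{1/4}\rceil$ submatrix set to $+1$. No randomised polynomial-time test distinguishes them with error probabilities tending to zero as $K\to\infty$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. For any $m\ge2$, $\beta>0$ and $\gamma>0$, no randomised polynomial-time predictor has regret $O(n^{1/2-\gamma})$ uniformly over the stationary HMMs satisfying Assumptions~\ref{as:T} and~\ref{as:O}.
\end{theorem}

\begin{corollary}\label{cor}
Let $m\ge2$ and $\alpha=\min\{2\beta/(2\beta+1),\,1/2\}$. For each $\gamma>0$ there is a polynomial-time estimator $\hat p$ with
\[
\EE\,\KL\big(p(\cdot\mid X_{1:n})\,\|\,\hat p(\cdot\mid X_{1:n})\big)\le Cn^{-\alpha+\gamma}
\]
for all stationary HMMs satisfying Assumptions~\ref{as:T} and~\ref{as:O}. Under Conjecture~\ref{conj}, none has risk $O(n^{-\alpha-\gamma})$.
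\end{corollary}

\begin{proof}
Propositions 1 and 2 of~\cite{hjw} show that, for a stationary $m$-state HMM, averaging the predictions of $q$ on the $n$ suffixes of the data gives risk at most $(\Reg_{n+1}(q)+\log m)/n$. Conversely, the regret is the sum of the one-step risks. Apply Theorem~\ref{thm:lower} if $\beta\ge1/2$, and the lower bound for independent data otherwise.
\end{proof}

\noindent\textbf{Synopsis:}
The threshold has a simple explanation. Detail at resolution $1/K$ has amplitude $K^{-\beta}$, so it takes $K^{2\beta}$ observations to say anything about the hidden state. The trajectory supplies $M=nK^{-2\beta}$ such stretches, and a $K\times K$ second-moment matrix summed over them has spectral noise
\[
\sqrt{MK}=\sqrt{nK^{1-2\beta}}.
\]
We prove that whatever is hidden below this noise costs no more regret than the noise itself. For $\beta<1/2$ the cost is largest at the finest scale, where it equals the minimax regret. For $\beta>1/2$ it is largest at coarse scales, where a state visited about $\sqrt n$ times plays the part of a planted clique. These statements concern the logarithmic loss. We do not claim a gap for the total variation loss of~\cite{kax}.

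\subsection{A Perturbation Bound for Blocks}

The parameters may be unidentifiable, so we compare laws directly. Let $\xi$ consist of $k$ independent uniform probes in $[\ell]$. For emission qmatrices $F,F'$ and the true $T$, let $D^j_{\ell,k}(F,F')$ be the KL divergence between the two resulting laws of $(\xi,B_\xi,X_{1:\ell})$, given $H_1=j$. Define
\[
d_i(j)=\sup_{F\in\Cc_{i+1}+\dots+\Cc_J}D^j_{\ell_i,k_i}\big(O^i+F,\ \Oh^i+F\big),
\]
with $F=0$ when $i=J$. A small value means that $\Oh^i$ stays accurate even when finer detail is added and a few hidden states are revealed. This is what allows an induction over levels.

Write $H_I$ for the first hidden state of a block $I$. Let $\bar d_{i-1}(j)=\EE[\sum_{I}d_{i-1}(H_{I})\mid H_1=j]$, the sum being over the level-$(i-1)$ blocks in $[\ell_i]$, and let $\bar d_0=0$.

\begin{lemma}\label{lem:pert}
For any estimates $\Rh^1\in\Cc_1,\dots,\Rh^J\in\Cc_J$, and all $i$ and $j$,
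\[
d_i(j)\le C\Big(\big\|(R^i-\Rh^i)\,\Gamma_i(j)^{1/2}\big\|_F^2+\bar d_{i-1}(j)+\frac1n\Big).
\]
\end{lemma}

\subsection{Concentration of the Weighted Pair Density}

Let $\Fc_u$ be the $\sigma$-field generated by $H_{1:u+1}$ and $X_{1:u}$. For a level-$i$ block $I$, let $\Gamma_I=\Gamma_i(H_I)$, computed with the estimates in force during $I$. Let $\Sigma_i(u)$ be the sum of $\Gamma_I$ over the level-$i$ blocks whose windows are complete at time $u$, and let $\Ph_i(u)$ be the value of $\Ph_i$ at that time.

\begin{lemma}\label{lem:conc}
Suppose that the true $T$ is used, and that the estimates for the round starting at time $u+1$ are $\Fc_u$-measurable. With probability at least $1-1/n$, for all $i\le J$ and $u\le n$,
\[
\big\|\Ph_i(u)-R^i\,\Sigma_i(u)\,R^{i\top}\big\|\le\varepsilon:=C\kappa K_J\log^3n .
\]
\end{lemma}

The same matrices $\Gamma_I$ appear in both lemmas. A direction that the SVD misses is one that contributes little to the loss. This is why no singular value gap is needed.

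\subsection{Singular Transition Matrices}

Assumption~\ref{as:T} gives access to a positive semidefinite second moment, in which the effects of different states cannot cancel. Without it, they can cancel to any fixed order. We express the consequence in the low-degree framework~\cite{hopkins,kwb}. A function has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ observations. Let $\PP_0$ be the law of $n$ independent uniform observations.

\begin{theorem}\label{thm:singular}
For all $\beta,\gamma>0$ there are $m$ and $c>0$ such that, along a sequence $n\to\infty$, some prior on $m$-state HMMs satisfying Assumption~\ref{as:O} has the following properties. Let $\PP_1$ be the resulting law of $X_{1:n}$.
\begin{enumerate}[nosep,label=(\roman*)]
\item Uniformly over $f$ of coordinate degree at most $n^c$, $\ |\EE_1f-\EE_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.
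\item If a predictor has regret $O(n^{\frac{4\beta+1}{8\beta+1}-\gamma})$ uniformly on these HMMs, then thresholding its likelihood distinguishes $\PP_1$ from $\PP_0$ with error probabilities tending to zero.
\end{enumerate}
\end{theorem}

The exponent $(4\beta+1)/(8\beta+1)$ exceeds that of Theorem~\ref{thm:upper} exactly when $\beta>1/4$. In that range, removing Assumption~\ref{as:T} from Theorem~\ref{thm:upper} would give an efficient test where all statistics of degree $n^c$ fail.

\smallskip\noindent\textbf{A note on the proofs:}
Appendices~\ref{app:pert} and~\ref{app:conc} prove the two lemmas, Appendix~\ref{app:alg} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:singular}. The lemmas use only three properties of the model: $\sigma_m(T)\ge\sigma/2$; $1/L\le O\le L$; and each $O_j$ oscillates by at most $\rho_i$ on every level-$(i-1)$ cell.

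\section{Conclusion}

For HMMs with any fixed number of states and non-degenerate transitions, we found the polynomial-time exponent of nonparametric prediction, with optimality for $\beta>1/2$ conditional on the bipartite planted clique conjecture. Up to $\beta=1/2$, ill-conditioned emissions, rare states and slow mixing do not affect the exponent. Beyond that point, further smoothness helps only inefficient methods.

Three questions remain. We do not know whether the exponent in Theorem~\ref{thm:singular} is attainable for all transition matrices. For observations in high dimension, an analogue of our algorithm would need approximations of higher order than piecewise constants. Finally, it would be useful to replace the mixture over experts by a practical procedure.

\appendix

\section{Proof of the Perturbation Bound}\label{app:pert}

We first record two properties of $D^j_{\ell,k}$. It is nondecreasing in $k$, by data processing. Also, if $\ell'$ divides $\ell$, then
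\begin{equation}\label{eq:subadd}
D^j_{\ell,k}(F,F')\le\EE\Big[\sum_{I}D^{H_I}_{\ell',k}(F,F')\ \Big|\ H_1=j\Big],
\end{equation}
where $I$ runs over the consecutive sub-blocks of length $\ell'$. To see this, give each sub-block its own $k$ probes. Each sub-block reveals the first state of the next, so by the chain rule the right side is the divergence of this larger experiment. Now generate the $a$th probe of the long block by choosing a uniform sub-block and taking its $a$th probe. Data processing gives~\eqref{eq:subadd}. It follows that for $i\ge2$,
\begin{equation}\label{eq:ih}
D^j_{\ell_i,k}\big(O^{i-1}+G,\ \Oh^{i-1}+G\big)\le\bar d_{i-1}(j)\qquad\text{for } k\le k_{i-1},\ \ G\in\Cc_i+\dots+\Cc_J .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Write $E=R^i-\Rh^i$, and condition on $H_1=j$ throughout. If $i=1$, the block has length one, and bounding KL by $\chi^2$ gives $d_1(j)\le2L\|E_j\|^2$. Since $w\ge1$ in this case, $\Gamma_1(j)\succeq e_je_j^\top$, and the claim follows.

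Let $i\ge2$, and write $\ell=\ell_i$, $\rho=\rho_i$ and $\delta=\ell\rho^2$. By~\eqref{eq:scales}, $\delta\to0$ and $\delta^r\le C\kappa^{-2J}\le C/n$. Fix $F\in\Cc_{i+1}+\dots+\Cc_J$, and put
\[
G=R^i+F,\qquad G'=\Rh^i+F.
\]
Their columns are bounded by $2\rho$ and have mean zero on each level-$(i-1)$ cell. Fix $k_i$ probes $\xi$ and write $B=B_\xi$. In this proof, $p_0,p_1,p_2,p_3$ denote the joint densities of $(B,X_{1:\ell})$ under the emissions
\[
O^{i-1},\qquad O^{i-1}+G,\qquad O^{i-1}+G',\qquad \Oh^{i-1}+G',
\]
respectively. We must bound the average of $\KL(p_1\|p_3)$ over $\xi$.

\smallskip\noindent\emph{Step 1: the first three densities are comparable.}
Given the hidden path, the likelihood ratio of $O^{i-1}+G$ to $O^{i-1}$ is $\Xi_\ell$, where $\Xi_t=\prod_{s\le t}(1+\zeta_s)$. Under $O^{i-1}$ the $\zeta_s$ are independent, centred and bounded by $2L\rho$. For a fixed integer $a$ we have $\EE\,\Xi_t^{2a}\le(1+C\rho^2)^t\le C$. Burkholder's inequality for the martingale $\Xi_\ell-1=\sum_s\Xi_{s-1}\zeta_s$ gives $\EE|\Xi_\ell-1|^{2a}\le C\delta^a$. By Jensen's inequality the same bound holds for $p_1/p_0-1$ under $p_0$, and likewise for $p_2/p_0-1$.

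Let $\mathcal B$ be the set where either ratio lies outside $[1/2,3/2]$. Taking $a=4r$ gives $\int_{\mathcal B}p_0\le Cn^{-4}$. By Cauchy--Schwarz, $\int_{\mathcal B}(p_1+p_2)\le Cn^{-2}$.

\smallskip\noindent\emph{Step 2: a triangle inequality.}
Let $\phi(u,v)=u\log(u/v)-u+v\ge0$, and put $\lambda=\log(p_2/p_3)$. Pointwise,
\[
\phi(p_1,p_3)=\phi(p_1,p_2)+\phi(p_2,p_3)+(p_1-p_2)\lambda .
\]
We have $\phi(p_1,p_2)\le(p_1-p_2)^2/p_2$ and $\phi(p_2,p_3)\ge c\,p_2\min(\lambda^2,|\lambda|)$. Outside $\mathcal B$, bound the last term by $(p_1-p_2)^2/p_2+p_2\lambda^2$ if $|\lambda|\le1$, and by $2p_2|\lambda|$ otherwise. On $\mathcal B$, all log-ratios are $O(\ell)$, so the first and last terms are at most $C\ell(p_1+p_2)$. Hence
\begin{equation}\label{eq:tri}
\KL(p_1\|p_3)\le C\Big(\int\frac{(p_1-p_2)^2}{p_0}+\KL(p_2\|p_3)+\frac1n\Big).
\end{equation}
By~\eqref{eq:ih}, the average of $\KL(p_2\|p_3)$ over $\xi$ is at most $\bar d_{i-1}(j)$.

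\smallskip\noindent\emph{Step 3: an orthogonal expansion.}
From now on, expectations are under the emissions $O^{i-1}$. Expanding the products of emission densities gives $p_1-p_2=\sum_{\emptyset\ne S\subseteq[\ell]}\Delta_S$, where
\[
\Delta_S(b,x)=p_0(b,x_{S^c})\ \EE\Big[\prod_{s\in S}G_{H_s}(x_s)-\prod_{s\in S}G'_{H_s}(x_s)\ \Big|\ B=b,\ X_{S^c}=x_{S^c}\Big].
\]
As a function of $x_s$ on a level-$(i-1)$ cell, $\Delta_S$ has mean zero if $s\in S$ and is constant otherwise. The density $p_0$ is constant there too. So the $\Delta_S$ are orthogonal in $L^2(1/p_0)$.

We have $p_0(b,x)\ge L^{-|S|}p_0(b,x_{S^c})$. The difference of products telescopes into $|S|$ terms. Each has one factor $E_{H_s}$ and $|S|-1$ factors of norm at most $2\rho$. In the term with $E_{H_s}$, condition further on $Y=Y_{1:\ell}$ and $H_{S\setminus s}$. By Jensen's inequality,
\[
\int\frac{\Delta_S^2}{p_0}\le L^{|S|}\,|S|\,(2\rho)^{2|S|-2}\sum_{s\in S}\EE\,\big\|\EE[E_{H_s}\mid B,Y,H_{S\setminus s}]\big\|^2 .
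\]
Let $f_t$ be the average of $\sum_{s=1}^\ell\EE\|\EE[E_{H_s}\mid B,Y,H_{S'}]\|^2$ over $\xi$ and over a tuple $S'$ of $t$ further independent uniform probes. Then $f_t$ is nondecreasing in $t$ and at most $4\delta$. A sum over sets of size $t$ is at most the sum over all $\ell^t$ tuples. Therefore, on average over $\xi$,
\begin{equation}\label{eq:chaos}
\int\frac{(p_1-p_2)^2}{p_0}\le L\sum_{t\ge0}(t+1)(4L\delta)^tf_t\le Cf_r+C\delta^{r}\le Cf_r+\frac Cn .
\end{equation}

\smallskip\noindent\emph{Step 4: bounding $f_r$.}
Now let $\xi$ consist of $k=k_i+r$ uniform probes, and put $\eta=\EE[\bH\mid Y,\xi,B_\xi]$. Let $\hat\eta$ and $\Pi$ be as in Section~\ref{sec:pair}, evaluated at $(Y,\xi,B_\xi)$. Since $\hat\eta(I_\ell-\Pi)=0$,
\[
f_r=\EE\|E\eta\|_F^2=\EE\|E\eta\Pi\|_F^2+\EE\|E(\eta-\hat\eta)(I_\ell-\Pi)\|_F^2 .
\]
For the first term, use Jensen's inequality and then $\Pi\preceq\sum_b\Pi(Y,\xi,b)$:
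\[
\EE\|E\eta\Pi\|_F^2\le\EE\tr\big(E\bH\Pi\bH^\top E^\top\big)\le\EE\tr\big(E\bH\,w(Y)\bH^\top E^\top\big)=\|E\,\Gamma_i(j)^{1/2}\|_F^2 .
\]
The last equality holds because $(H,Y)$ has the same law under $O^{i-1}$ as under $O$.

For the second term, add one more probe. The chain rule and Pinsker's inequality give
\[
D^j_{\ell,k+1}(O^{i-1},\Oh^{i-1})\ge\frac1\ell\sum_{s=1}^\ell\EE\,\KL(\eta_s\|\hat\eta_s)\ge\frac1{2\ell}\,\EE\|\eta-\hat\eta\|_F^2 .
\]
Here $k+1=k_{i-1}$ and $\|E\|^2\le4m\rho^2$. By~\eqref{eq:ih}, the second term is at most $8m\delta\,\bar d_{i-1}(j)$. Combine these bounds with~\eqref{eq:tri} and~\eqref{eq:chaos}, and take the supremum over $F$.
\end{proof}

\section{Proof of the Concentration Bound}\label{app:conc}

Fix a level $i$ and a block. Write $\ell,K,\rho,\theta,R$ for $\ell_i,K_i,\rho_i,\theta_i,R^i$, and note that $\ell\rho^2\le C$. In the next two lemmas the weight function $w$ is fixed, and all expectations are conditional on $H_1=j$. For a level-$(i-1)$ cell $y$, let $D_y=\diag(\int_yO_1,\dots,\int_yO_m)$, so that
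\begin{equation}\label{eq:prod}
\PP(Y_{1:\ell}=y_{1:\ell})=\one^\top D_{y_\ell}TD_{y_{\ell-1}}\cdots TD_{y_1}e_j .
\end{equation}
The first lemma shows that skipping observations does not produce atypical sequences. This is the reason for using multiples of $m!$ as lags.

\begin{lemma}\label{lem:skip}
For all $g,g',s,t$ and $y$, we have $\PP(Y^{s,t}=y)\le C\,\PP(Y_{1:\ell}=y)$. Consequently $\EE\|W\|_F^2\le C$.
\end{lemma}

\begin{proof}
Matrix inequalities in this proof are entrywise. Since $|\det T|\ge c$, some permutation $\varsigma$ has $T(\varsigma(a),a)\ge c$ for all $a$. Its order divides $\nu$, so $P=T^\nu\ge cI_m$. Hence $P^e\le CP^{m-1}$ for $0\le e\le m-1$, and the Cayley--Hamilton theorem gives $P^m\le CP^{m-1}$. Multiplying by powers of $T$, we obtain
\begin{equation}\label{eq:dom}
T^{e+h}\le CT^e\qquad\text{for } e\ge m\nu,\quad h\in\{\nu,2\nu,\dots,2m\nu\}.
\end{equation}
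The probability that $Y^{s,t}=y$ is~\eqref{eq:prod} with $T^g$ inserted to the left of $D_{y_s}$ and $T^{g'}$ to the left of $D_{y_t}$. For the positions $a\le\ell$ in $(s,s+m\nu]\cup(t,t+m\nu]$, replace $D_{y_a}$ by $K_{i-1}^{-1}I_m$ in both products. This changes each by a factor of at most $L^{2m\nu}$. Every inserted factor now either merges with a power $T^e$ with $e\ge m\nu$, or is absorbed by $\one^\top T=\one^\top$. The first claim follows from~\eqref{eq:dom}. Summing over $s,t$ gives $\EE\|W\|_F^2\le C\,\EE\|w(Y_{1:\ell})\|_F^2\le C$.
\end{proof}

\begin{lemma}\label{lem:moments}
The statistic~\eqref{eq:Q} satisfies
\[
\|Q\|\le C\theta K\log^2n,\qquad \|\EE Q^2\|\le CK\log^2n,\qquad \|\EE Q-R\,\Gamma_i(j)R^\top\|\le C/\theta .
\]
\end{lemma}

\begin{proof}
\emph{Norm.} For $v\in\Wc_i$ we have $\|Z^\top v\|^2=\sum_av(X_a)^2$. Under~\eqref{eq:trunc} this gives $\|Z\|^2\le K\log^2n$, and the first bound follows.

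\smallskip\noindent\emph{Variance.} Let $v\in\Wc_i$ be a unit vector, and let $\bar v(y)$ be its root mean square on the level-$(i-1)$ cell $y$. Given the hidden states $H$ and the cells $Y$ of the window, the $X_a$ are independent. Each has density $1+O(\rho)$ relative to the uniform law on its cell, where $v$ has mean zero. Thus
\begin{equation}\label{eq:cond}
\big|\EE[v(X_a)\mid H,Y]\big|\le C\rho\,\bar v(Y_a),\qquad \EE[v(X_a)^2\mid H,Y]\le C\,\bar v(Y_a)^2 .
\end{equation}
Given $H$ and the other observations, $\bar v(Y_a)^2$ has expectation at most $L$. Since $W(a,a')$ does not depend on $Y_a$,
\[
\EE\Big(\sum_aW(a,a')v(X_a)\Big)^2\le C(1+\ell\rho^2)\sum_a\EE\big[W(a,a')^2\,\bar v(Y_a)^2\big]\le C\sum_a\EE\,W(a,a')^2 .
\]
Summing over $a'$ and using Lemma~\ref{lem:skip} gives $\EE\|W^\top Z^\top v\|^2\le C$. Hence $\EE\|(Q^{g,g'})^\top v\|^2\le CK\log^2n$. The same argument with $a$ and $a'$ exchanged bounds $\EE\|Q^{g,g'}v\|^2$. This proves the second bound.

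\smallskip\noindent\emph{Mean.} First ignore the truncation~\eqref{eq:trunc}. For unit vectors $u,v\in\Wc_i$, let $D_u=\diag(\langle u,R_1\rangle,\dots,\langle u,R_m\rangle)$, and note that $\langle u,O_a\rangle=\langle u,R_a\rangle$. The expectation of
\[
\one\{Y^{s,t}=y\}\,u(X_{s+g})\,v(X_{t+g+g'})
\]
is~\eqref{eq:prod} with $D_uT^g$ inserted to the left of $D_{y_s}$ and $D_vT^{g'}$ to the left of $D_{y_t}$. If $s=t$, the insertion is $D_vT^{g'}D_uT^g$. By~\eqref{eq:ch}, summing against $a_ga_{g'}$ removes $T^g$ and $T^{g'}$. What remains is
\[
\EE\big[\one\{Y_{1:\ell}=y\}\,\langle u,R_{H_s}\rangle\langle v,R_{H_t}\rangle\big].
\]
Multiply by $w_{st}(y)$, sum over $y$ and $s\le t$ with the diagonal halved, and symmetrise. The untruncated statistic therefore has mean exactly $R\,\Gamma_i(j)R^\top$.

It remains to bound the effect of truncation. The window has at most $CK$ points. Given $H$, they fall independently in any given level-$i$ cell with probability at most $L/K$ each. So the second condition in~\eqref{eq:trunc} fails with probability $n^{-\omega(1)}$. This is negligible, because $\|ZWZ^\top\|$ is polynomially bounded.

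The event $\mathcal A=\{\|W\|_F>\theta\}$ depends only on $Y$, and has probability at most $C/\theta^2$ by Lemma~\ref{lem:skip}. By~\eqref{eq:cond} and Cauchy--Schwarz,
\begin{align*}
\big|\EE[u^\top ZWZ^\top v\,\one_{\mathcal A}]\big|
&\le C\rho^2\sum_{a<a'}\EE\big[|W(a,a')|\,\bar u(Y_a)\bar v(Y_{a'})\one_{\mathcal A}\big]\\
&\le C\rho^2\,\PP(\mathcal A)^{1/2}\sum_{a<a'}\big(\EE\,W(a,a')^2\big)^{1/2}\le\frac{C\rho^2\ell}{\theta}\le\frac C\theta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the matrix Freedman inequality~\cite{tropp}. If a martingale of symmetric matrices of dimension at most $K$ starts at zero, has increments of norm at most $a$, and has predictable quadratic variation of norm at most $v$, then its norm ever exceeds $x$ with probability at most $2K\exp(-x^2/(2v+2ax/3))$.

Let $M=n/\ell$, so that $\theta=\sqrt{M/K}$. Split the level-$i$ blocks by their index modulo $2m\nu+1$. Within a class the windows are disjoint. Given $\Fc_u$, a window starting at time $u+1$ is an HMM started from $H_{u+1}$, and its weight function is fixed. So the conditionally centred statistics in each class are martingale differences, and Lemma~\ref{lem:moments} gives
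\[
a\le C\sqrt{MK}\log^2n,\qquad v\le CMK\log^2n .
\]
With probability $1-n^{-2}$, all partial sums therefore have norm at most $C\sqrt{MK}\log^3n$. The biases add up to at most $CM/\theta=C\sqrt{MK}$. A union bound over classes and levels, together with~\eqref{eq:scales}, completes the proof.
\end{proof}

\section{Analysis of the Spectral Algorithm}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recall that we take $\beta\le1/2$. Let $q$ be the output of Algorithm 1.

\smallskip\noindent\emph{Two reductions.}
Round $T$ to the grid of the algorithm. This changes $p$ by $O(n^{-3})$ in $L^1$. Since $|\log p|$ and $|\log q|$ are $O(n)$, the regret changes by $o(1)$. So we may assume that $T$ is on the grid and $\sigma_m(T)\ge\sigma/2$.

Next let $p^J$ be the law with emissions $O^J$. Both $p^J$ and $q$ are constant on products of level-$J$ cells, and $p$ and $p^J$ give these products the same mass. Hence $\KL(p\|q)=\KL(p\|p^J)+\KL(p^J\|q)$. Revealing the hidden path bounds the first term by $CnK_J^{-2\beta}\le CK_J$. So we may also assume $O=O^J$.

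\smallskip\noindent\emph{A good expert.}
The mixture is pointwise at least $n^{-C}$ times the density of every expert. At a cost of $C\log n$, we may thus compare with an expert that depends on the realised data and hidden path. We choose it as follows. Use the true $T$, and put
\[
V_i(u)=\ell_JI_m+\Sigma_i(u).
\]
Update at the end $u$ of a round if $\prod_i\det V_i(u)$ has grown by a factor of at least $\kappa$ since the last update, or since time $0$ if there was none. At such an update, take for $\Lambda$ and $A$ at level $i$ the entrywise integer roundings of
\[
\Sigma_i(u)^{1/2}\qquad\text{and}\qquad U^\top R^i\,\Sigma_i(u)^{1/2}.
\]
We have $I_m\preceq V_i(u)\preceq CnI_m$. The entries are therefore $O(\sqrt n)$, and there are at most $mJ\log(Cn)/\log\kappa\le3mJ^2$ updates. So on every realisation this rule coincides with one of the experts. Its choices at time $u$ are $\Fc_u$-measurable, and Lemma~\ref{lem:conc} applies.

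\smallskip\noindent\emph{The error after an update.}
Work on the event of Lemma~\ref{lem:conc}, and drop $i$ and $u$ from the notation. The cmatrix $R\Sigma R^\top$ has rank at most $m$. By Weyl's inequality, $\|(I-UU^\top)\Ph\|=\sigma_{m+1}(\Ph)\le\varepsilon$. Hence $\|(I-UU^\top)R\Sigma R^\top\|\le2\varepsilon$, and
\[
\|(I-UU^\top)R\,\Sigma^{1/2}\|_F^2\le2m\varepsilon .
\]
Since $R$ is feasible in the quadratic program, $\|(\Rh-R)\Lambda\|_F\le2\|R\Lambda-UA\|_F$. Rounding changes these norms by $O(1)$, so $\|(\Rh-R)\Sigma^{1/2}\|_F^2\le C\varepsilon$. As $\ell_J\le K_J$, it follows that
\begin{equation}\label{eq:update}
\|(\Rh^i-R^i)V_i(u)^{1/2}\|_F^2\le C\varepsilon .
\end{equation}
This also holds at $u=0$.

\smallskip\noindent\emph{The error between updates.}
Consider the period from $u$, an update time or $0$, to the next update or to time $n$. Let its last round start at time $u'+1$. Every determinant is nondecreasing, so $\det V_i(u')\le\kappa\det V_i(u)$. As $V_i(u')\succeq V_i(u)$, this implies $V_i(u')\preceq\kappa V_i(u)$. The blocks of the period that are not counted in $\Sigma_i(u')$ have total length $O(\ell_J)$. So the sum of $\Gamma_I$ over the level-$i$ blocks of the period is at most $C\kappa V_i(u)$ in the semidefinite order.

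Let $E_I$ be the value of $R^i-\Rh^i$ during the block $I$. There are boundedly many periods, so~\eqref{eq:update} gives
\begin{equation}\label{eq:total}
\EE\sum_{I\text{ of level }i}\|E_I\Gamma_I^{1/2}\|_F^2\le C\kappa\varepsilon .
\end{equation}
Here we also used that the sum is always $O(n)$ and that the exceptional event has probability at most $1/n$.

\smallskip\noindent\emph{Induction over levels.}
Let $\mathcal L_i=\EE\sum_Id_i(H_I)$, summed over level-$i$ blocks with the estimates in force, and let $\mathcal L_0=0$. Estimates do not change inside a round. Lemma~\ref{lem:pert}, the tower property and~\eqref{eq:total} give $\mathcal L_i\le C(\kappa\varepsilon+\mathcal L_{i-1}+1)$. Hence $\mathcal L_J\le C\kappa\varepsilon$.

Finally, let $X_I$ be the observations in a round $I$, let $X_{<I}$ be the earlier ones, and let $q_I$ be the expert's model for that round. By the Markov property, $\EE\log p(X_I\mid X_{<I})\le\EE\log p(X_I\mid H_I)$. The uniform restart gives $q_I(X_I)\ge q_I(X_I\mid H_I)/m$. Therefore
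\[
\Reg_n(q)\le C\log n+\frac n{\ell_J}\log m+\sum_I\EE\log\frac{p(X_I\mid H_I)}{q_I(X_I\mid H_I)}\le C\log n+\frac n{\ell_J}\log m+\mathcal L_J .
\]
By~\eqref{eq:scales}, this and the cost of the two reductions are at most
\[
C\kappa^2K_J\log^3n\le Cn^{\frac1{2\beta+1}+\frac2J}\log^3n .
\]
The theorem follows because $2/J<\gamma$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Here $\beta>0$ is arbitrary, and the notation of Section~\ref{sec:alg} is no longer in use. Fix a nonzero smooth function $\omega$ supported inside $(0,1)$, with $\int\omega=0$ and $|\omega|\le1$. For $a\in[K]$, let $\omega_a(x)=\omega(Kx-a+1)$. Our emissions have the form $1+\rho\sum_a\epsilon_a\omega_a$ with $|\epsilon_a|\le1$. They satisfy Assumption~\ref{as:O} for large $K$ whenever $\rho K^\beta\to0$. ``With high probability'' means with probability tending to one.

\subsection{From Prediction to Detection}

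\begin{lemma}\label{lem:detect}
Let $\int\psi=0$, $|\psi|\le1$, $\rho\le1$ and $\tau\rho^2\|\psi\|^2\ge\log^2n$. Suppose that under an HMM $p$, with high probability, at least $N$ of the intervals $((a-1)\tau,a\tau]\subseteq(0,n]$ are spent entirely in states with emission $1+\rho\psi$, where $N\to\infty$. If $\Reg_n(q)=o(N)$, then the event $\{q(X_{1:n})\ge e^{N/2}\}$ has probability tending to one under $p$ and to zero under $\PP_0$.
\end{lemma}

\begin{proof}
The claim under $\PP_0$ is Markov's inequality. Call an interval \emph{marked} if $\sum_t\psi(X_t)\ge\tau\rho\|\psi\|^2/2$ on it. By Bernstein's inequality, an interval with uniform emissions is marked with probability at most $e^{-c\tau\rho^2\|\psi\|^2}\le n^{-2}$. The same bound holds for an interval with emissions $1+\rho\psi$ being unmarked.

Let $\mathcal A$ be the event that at least $N$ intervals are marked. It has high probability under $p$, while $\PP_0(\mathcal A)\le n^Nn^{-2N}$. So $\mathcal A\cap\{p<e^N\}$ has $p$-probability at most $(e/n)^N$, and $\log p\ge N$ with high probability. Finally, $\EE(\log(p/q))_+\le\Reg_n(q)+1=o(N)$, so $\log(p/q)\le N/2$ with high probability.
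\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $m=2$, since we can add states that are never visited and on which $T$ is the identity. Assume $\gamma<1/2$, fix an integer $s>(\beta+3)/(2\gamma)$, and set
\[
\rho=K^{-\beta-1},\quad \tau=\lceil K^{7/8}\rho^{-2}\rceil,\quad M=K^{2s-1},\quad n=\lfloor\tau M/2\rfloor,\quad \varpi=K^{-s-1}.
\]
For a set $S\subseteq[K]$ of size $\lceil K^{1/4}\rceil$, let $\psi=\sum_{a\in S}\omega_a$, and let $p_S$ be the HMM with
\[
\pi=(1-\varpi,\varpi)^\top,\qquad T=(1-1/\tau)I_2+\pi\one^\top/\tau,\qquad O_1=1,\qquad O_2=1+\rho\psi .
\]
It is stationary, and satisfies both assumptions for large $K$. Its chain can be generated by starting a new \emph{stretch} at each step with probability $1/\tau$, and giving each stretch an independent state drawn from $\pi$.

\smallskip\noindent\emph{The reduction.}
We are given a sign matrix as in Conjecture~\ref{conj}. Generate the stretches, and assign the $b$th stretch to the $b$th row. For each time, draw an independent uniform cell $a\in[K]$. A \emph{group} is the set of times with a given stretch $b$ and cell $a$. With high probability there are at most $M$ stretches, each has length at most $\tau\log^2n$, and so, by a Chernoff bound, every group has size at most $K^{-1/16}\rho^{-2}$. If this fails, output arbitrary data.

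For a group of size $g$, define on $[0,1]^g$
\[
f(u)=\prod_{t=1}^g\big(1+\rho\,\omega(u_t)\big),\qquad \varphi=\min(f,2)-1\in[-1,1].
\]
Let $\epsilon$ be the matrix entry in row $b$ and column $a$. Draw the relative positions of the group's observations within their cell from the density proportional to $1+\epsilon\varphi$. Rejection sampling does this in polynomial time with negligible failure probability.

Under the density $f$, the variable $\log f$ is a sum of $g$ independent terms of size $O(\rho)$, with total mean at most $g\rho^2\le K^{-1/16}$. Hoeffding's inequality gives $\int(f-2)_+\le e^{-cK^{1/16}}$. So, up to total variation $Ce^{-cK^{1/16}}$, the positions have density $f$ if $\epsilon=1$, and are independent and uniform if $\epsilon$ is a uniform sign.

Each entry is used at most once, and there are at most $n$ nonempty groups. For an unplanted matrix, the output is therefore within $o(1)$ of $\PP_0$ in total variation. For a planted matrix, the indicators of the planted rows among the first $M$ are draws without replacement from an urn of size $K^{2s}$ with proportion $\varpi$. They are within $4M/K^{2s}=o(1)$ of independent draws in total variation~\cite{df}. The cell of an observation is uniform under both $O_1$ and $O_2$. So, given the planted column set $S$, the output is within $o(1)$ of $p_S$.

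\smallskip\noindent\emph{The test.}
Under $p_S$, the first $\lfloor M/4\rfloor$ stretches end before time $n$ with high probability. Each of them independently has state $2$ and length at least $2\tau$ with probability at least $c\varpi$. So the hypothesis of Lemma~\ref{lem:detect} holds with $N=\lfloor cK^{s-2}\rfloor$. Also $\tau\rho^2\|\psi\|^2\ge cK^{1/8}$.

Since $n\le K^{2s+2\beta+2}$, our choice of $s$ gives $n^{1/2-\gamma}=o(N)$. A polynomial-time predictor with regret $O(n^{1/2-\gamma})$ would thus give a polynomial-time test with vanishing errors, contradicting Conjecture~\ref{conj}.\qed

\subsection{Proof of Theorem~\ref{thm:singular}}

Fix an integer $k\ge1$ and $\epsilon\in(0,1/6)$. Set
\[
\rho=K^{-\beta-\epsilon},\qquad \tau=\lceil K^\epsilon\rho^{-2}\rceil,\qquad \lambda=1-1/\tau,\qquad n=\lfloor\tau^{2k+1}K^{(k+1)(1/2-3\epsilon)}\rfloor .
\]
The prior draws $\psi=\sum_a\pm\omega_a$ with independent uniform signs. The emission at time $t$ is $1+\rho\,\zeta_t\psi$, where $\zeta_t\in\{-1,0,1\}$ is a concatenation of independent \emph{episodes}, the first starting at time $1$.

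An episode draws a length $\ell\ge1$ and a set $A\subseteq[\ell]$ with $|A|\le k$, with probability proportional to $\lambda^\ell$. If $A=\emptyset$, the episode is a \emph{run}, and $\zeta_t=1$ throughout. Otherwise $\zeta_t=0$ outside $A$, and the values on $A$ are uniform signs conditioned to have product $-1$. With $N_\ell=\sum_{a\le k}\binom\ell a$, the probability of a run is
\[
\varpi=\frac{\sum_\ell\lambda^\ell}{\sum_\ell\lambda^\ell N_\ell}\asymp\tau^{-k}.
\]
The length of a run is geometric. Given $|A|\ge1$, the gaps before, between and after the points of $A$ are independent geometric variables. The process is therefore an HMM with $O(k)$ states. A state records $\zeta_t$, whether the episode is a run, the number of points of $A$ still to come, and the product of the signs so far.

\smallskip\noindent\emph{Proof of (i).}
Let $\mu_S=\EE\prod_{t\in S}\zeta_t$. The density of $\PP_1$ is
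\[
\sum_{S\subseteq[n]}\mu_S\,\rho^{|S|}\,\EE_\psi\prod_{t\in S}\psi(x_t).
\]
The summands are orthogonal under $\PP_0$, and those with $|S|>D$ are orthogonal to all functions of coordinate degree at most $D$. Take $D=K^\epsilon$, which is at least $n^c$, and let $\psi'$ be an independent copy of $\psi$. By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:ld}
\sum_{1\le d\le D}\rho^{2d}\;\EE\langle\psi,\psi'\rangle^d\sum_{|S|=d}\mu_S^2=o(1).
\end{equation}

Consider a nonempty set $S$ inside one episode of given length $\ell$. The run contributes $1/N_\ell$ to the expectation of $\prod_{t\in S}\zeta_t$. The choice $A=S$ contributes $-1/N_\ell$ if $|S|\le k$. All other choices contribute zero. For general $S$, it follows that $\mu_S$ is the probability that every episode meeting $S$ is a run containing more than $k$ points of $S$.

Suppose an episode starts at a time $t_0\le a$, and let $u(t)$ be the probability that one starts at time $t\ge t_0$. Since $N_\ell$ is nondecreasing, $\PP(\ell>g)\ge\lambda^g$. Hence
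\[
\sum_{t=t_0}^au(t)\lambda^{a-t}\le\sum_{t=t_0}^au(t)\,\PP(\ell>a-t)=1.
\]
The probability that an interval $[a,a']$ lies in a single run is therefore $\sum_{t=t_0}^au(t)\varpi\lambda^{a'-t}\le\varpi\lambda^{a'-a}$. Apply this bound successively, restarting at the end of each run that meets $S$. We obtain
\[
\mu_S\le\sum_{(S_1,\dots,S_e)}\ \prod_{b=1}^e\varpi\,\lambda^{\max S_b-\min S_b},
\]
where the sum is over the divisions of $S$ into consecutive groups of size at least $k+1$.

For $|S|=d$ there are at most $2^d$ divisions, and $e\le d/(k+1)$. Square, apply Cauchy--Schwarz, and sum over $S$. Each group has at most $n$ starting points, and each gap inside a group contributes at most $\sum_{g\ge1}\lambda^{2g}\le\tau$. Thus
\[
\sum_{|S|=d}\mu_S^2\le4^d\tau^d\max_{0\le e\le d/(k+1)}\Big(\frac{n\varpi^2}\tau\Big)^e\le\big(C\tau K^{1/2-3\epsilon}\big)^d .
\]
Khintchine's inequality gives $\EE|\langle\psi,\psi'\rangle|^d\le(d/K)^{d/2}$. Since $\tau\rho^2\le2K^\epsilon$, the $d$th term of~\eqref{eq:ld} is at most $(C\sqrt d\,K^{-2\epsilon})^d\le(CK^{-3\epsilon/2})^d$. This proves~\eqref{eq:ld}.

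\smallskip\noindent\emph{Proof of (ii).}
Episode lengths have mean $O(\tau)$ and variance $O(\tau^2)$. So the first $cn/\tau$ episodes end before time $n$ with high probability. Each is independently a run of length at least $2\tau$ with probability at least $c\varpi$. Also $\tau\rho^2\|\psi\|^2\ge cK^\epsilon$. Lemma~\ref{lem:detect} therefore applies with $N\asymp n\varpi/\tau$, and
\[
\lim_{K\to\infty}\frac{\log N}{\log n}=\frac{k(2\beta+3\epsilon)+(k+1)(1/2-3\epsilon)}{(2k+1)(2\beta+3\epsilon)+(k+1)(1/2-3\epsilon)} .
\]
For large $k$ and small $\epsilon$, this exceeds $(4\beta+1)/(8\beta+1)-\gamma$.\qed

\end{document}
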